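\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\X}{\mathcal{X}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\MA}{\mathsf{MA}}
\newcommand{\ECE}{\mathsf{ECE}}
\newcommand{\cor}{\mathrm{cor}}
\newcommand{\opt}{\mathrm{Opt}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\cn}[1]{\lVert #1\rVert_{\C}}

\title{Agnostic Learning from Multiaccuracy with Optimal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Casacuberta, Gopalan, Kanade and Reingold showed that a predictor that is $\tau$-multiaccurate for a class $\C$ and $\tau$-calibrated gives a hypothesis whose correlation with the labels is within $4\tau$ of the best in $\C$. Their later work with Stavropoulos and Tankala dispenses with calibration by calling a multiaccuracy learner repeatedly, but the loss grows to $O(\sqrt{\tau})$.

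We obtain loss $2\tau+\eps$ from a multiaccuracy learner alone, with polynomial overhead. The same reduction yields a calibrated predictor with multiaccuracy error $2\tau(1-\tau)+\eps$, and hardcore measures of optimal density. Both error bounds are optimal, including their constants, if one-way functions exist. Our hypothesis runs the learner at prediction time. We prove that black-box reductions that never do so must lose $\Omega(\sqrt{\tau})$.

We also settle the converse direction. The best multiaccuracy error obtainable from a weak agnostic learner with correlation threshold $\alpha$ was known to lie between $\alpha/2$ and $\alpha$. We show that it is $\alpha/(1+\alpha)$, and we determine its exact tradeoff with calibration error.
\end{abstract}

\section{Introduction}

A predictor is \emph{multiaccurate} for a class of functions $\C$ if no member of $\C$ correlates with its errors. The notion arose in complexity theory \cite{TTV09} and again in algorithmic fairness \cite{HKRR18}, where the members of $\C$ describe subpopulations. It is the most basic of the multigroup fairness notions. Above it lie calibrated multiaccuracy \cite{GHK23} and multicalibration \cite{HKRR18}, both of which come with strong guarantees for loss minimization \cite{GKR22,GHK23}.

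All three notions can be achieved by boosting a weak agnostic learner for $\C$. This paper asks how much accuracy is lost in passing between multiaccuracy and agnostic learning, and answers the question exactly in both directions. We measure a hypothesis by its \emph{loss}: the amount by which its correlation with the labels falls short of the best correlation in $\C$.

\paragraph{Learning from multiaccuracy.}
Casacuberta, Gopalan, Kanade and Reingold \cite{CGKR25} proved that thresholding a $\tau$-multiaccurate and $\tau$-calibrated predictor gives loss at most $4\tau$. They also showed that a perfectly multiaccurate predictor can be independent of the label, so post-processing does not work without calibration. They asked whether repeated calls to a multiaccuracy \emph{learner} could do better.

Casacuberta, Gopalan, Kanade, Reingold, Stavropoulos and Tankala \cite{CGK26} recently gave a positive answer. They obtain loss $\eps$ from $O(1/\eps^5)$ calls to a learner whose multiaccuracy error is of order $\eps^2$. A learner with error $\tau$ thus yields loss $O(\sqrt{\tau})$, which is the best previous bound that we know of. We prove the following for a learner with error $\tau$ and sample size $m$.

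\begin{itemize}
\item Loss $2\tau+\eps$ is achievable with $\poly(m,1/\eps)$ calls, for every class and every marginal distribution. Up to $\eps$, this is what the argument of \cite{CGKR25} would give if the learner's output were perfectly calibrated.
\item The same algorithm outputs an $\eps$-calibrated predictor with multiaccuracy error $2\tau(1-\tau)+\eps$.
\item Neither $2\tau$ nor $2\tau(1-\tau)$ can be lowered, for any $\tau\in(0,1/2]$, if one-way functions exist.
\item Our hypothesis makes $O(m^2/\eps^2)$ calls to the learner for each prediction. A black-box reduction with loss at most $\sqrt{\tau}/2$ needs $\Omega(\tau^2m^2)$ such calls.
\end{itemize}

The improvement matters most when accuracy is expensive. Suppose that multiaccuracy error $\tau$ costs time $n^{O(\tau^{-a})}$ on $n$-bit inputs. We then get loss $\eps$ in time $n^{O(\eps^{-a})}$, where the earlier reduction gives $n^{O(\eps^{-2a})}$.

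The reduction of \cite{CGK26} has advantages that ours lacks. Its number of calls does not depend on $m$, and it works in the statistical query model. Our last result above shows that the first of these is incompatible with loss $o(\sqrt{\tau})$.

\paragraph{Multiaccuracy from restricted weak learning.}
An $(\alpha,\beta)$-weak agnostic learner finds a hypothesis with correlation $\beta$ whenever some member of $\C$ has correlation $\alpha$. Such a learner gives multiaccuracy error $\alpha$ \cite{HKRR18}, and in general it cannot give error below $\alpha/2$ \cite{CGKR25}. Closing this gap is the first open problem of \cite{CGKR25}. We show that the answer is $\alpha/(1+\alpha)$. If the predictor must also be calibrated, the answer rises to $\alpha-\alpha^2/2$. We determine the whole curve between these two values.

\paragraph{Hardcore measures.}
Multiaccuracy proves Impagliazzo's hardcore lemma \cite{Imp95} with density $\delta$ \cite{TTV09}. Holenstein's optimal density $2\delta$ \cite{Hol05} follows from calibration together with a weighted form of multiaccuracy \cite{CGKR25}. Our reduction produces both conditions from an ordinary multiaccuracy learner. It doubles the density of \cite{TTV09} while keeping essentially the same bound on the prediction advantage. We do not improve the circuit size in the hardcore lemma; see \cite{GPT26} for the known bounds.

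\section{Overview of our Results}

Let $\D$ be a distribution on pairs $(x,y)\in\X\times\{0,1\}$. We write $\cor(y,h)=\E[(2y-1)h(x)]$ and $\opt(\C)=\sup_{c\in\C}\cor(y,c)$. The multiaccuracy and calibration errors of a predictor $p:\X\to[0,1]$ are
\[
\MA(p)=\sup_{c\in\C}\bigl|\E[c(x)(y-p(x))]\bigr|,
\qquad
\ECE(p)=\E\bigl|\E[y\mid p(x)]-p(x)\bigr|.
\]
A $(\C,\tau)$-multiaccuracy learner takes random examples and returns a predictor whose expected multiaccuracy error is at most $\tau$. It only needs to work for one fixed marginal $\D_\X$. Section~\ref{sec:prelim} has the formal definitions.

\begin{theorem}[Main theorem]\label{thm:main}
Let $A$ be a $(\C,\tau)$-multiaccuracy learner with sample size $m$, where $\tau\le 1/2$, and let $\eps,\rho\in(0,1)$. There is an efficient reduction that uses $\poly(m,1/\eps,\log(1/\rho))$ examples and calls to $A$, with the following guarantee. For every $\D$ with marginal $\D_\X$, with probability at least $1-\rho$ it outputs a predictor $p$ satisfying:
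\begin{itemize}
\item \textbf{Agnostic learning:} $\cor(y,\sign(2p-1))\ge\opt(\C)-2\tau-\eps$.
\item \textbf{Calibrated multiaccuracy:} $\ECE(p)\le\eps$ and $\MA(p)\le 2\tau(1-\tau)+\eps$.
\item \textbf{Weighted multiaccuracy:} for all $c\in\C$,
\[
\left|\E\left[c(x)\,\frac{y-p(x)}{\max(p(x),1-p(x))}\right]\right|\le 2\tau+\eps .
\]
\end{itemize}
Evaluating $p$ at a point takes $O(m^2/\eps^2)$ calls to $A$.
\end{theorem}

\subsection{Agnostic Learning with Optimal Error}

The predictors returned by $A$ may say nothing about the labels. We therefore look at how they change when the training set changes. Suppose that $c$ has correlation $2\tau+\eps$ with the labels. If we flip all $m$ training labels, multiaccuracy forces the average output of $A$ to move by at least $\eps$ in the direction of $c$. Flipping the labels one at a time, the average step moves it by at least $\eps/m$.

This suggests a weak hypothesis. Fix a random probe point $x_0$. To classify $x$, insert it into the training set, once with label $1$ and once with label $0$, and compare the two predictions \emph{at $x_0$}. The point $x$ is used as a training example, so the negative results on post-processing do not apply.

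Hybrid arguments go back to Yao \cite{Yao82}. Vadhan \cite{Vad17} and Kothari and Livni \cite{KL18} used them to turn refutation algorithms into learners, and the idea of planting the test point in a hybrid sample is theirs. Our observation is that a single random evaluation of a multiaccuracy learner's output can stand in for the refuter's verdict, and that this works down to the exact threshold $2\tau$.

\subsection{The Exact Tradeoff Between Multiaccuracy and Calibration}

The usual boosting algorithm hands the residual $y-p$ to the weak learner. When $p$ is near $1/2$, this uses only half of the available range $[-1,1]$. Dividing by $\max(p,1-p)$ uses all of it. This is the weight that \cite{CGKR25} introduced for hardcore measures.

We split the residual into a multiple of a rescaled residual, which the weak learner controls, and a remainder, whose $\ell_1$ norm is controlled by calibration. Moving each prediction toward the nearer of $0$ and $1$ shrinks the remainder further, at the expense of calibration. With an $(\alpha,\beta)$-weak learner and a calibration budget $\kappa$, the best multiaccuracy error turns out to be
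\begin{equation}\label{eq:T}
T(\alpha,\kappa)=
\begin{cases}
\alpha-\alpha^2/2-(1-\alpha)\kappa & \text{if } \sqrt{\kappa}\le\alpha/2,\\[2pt]
\alpha(1-\sqrt{\kappa})^2+\kappa & \text{if } \alpha/2\le\sqrt{\kappa}\le\alpha/(1+\alpha),\\[2pt]
\alpha/(1+\alpha) & \text{if } \sqrt{\kappa}\ge\alpha/(1+\alpha).
\end{cases}
\end{equation}
Theorem~\ref{thm:upper} achieves this bound and Theorem~\ref{thm:lower} shows that it is optimal. As in \cite{CGKR25}, the lower bound uses pseudorandom functions. Our class consists of a few public functions, each altered on a hidden set. A special case shows that Theorem~\ref{thm:main} is tight (Theorem~\ref{thm:tight}).

\subsection{The Square Root Barrier}

Let $t$ be a public feature that is spread over $[-1,1]$ and independent of the label, and let $c=t+\gamma(2y-1)$. Then $c$ has correlation $\gamma$ with the label. Yet for every way of labeling the domain, some function of $t$ alone has multiaccuracy error $O(\gamma^2)$ for $\{\pm\one,\pm c\}$. A learner can select this function from two empirical averages. As in differential privacy \cite{DMNS06}, a little noise hides the contribution of any one point to these averages. Theorem~\ref{thm:barrier} shows that recovering this contribution takes a number of calls quadratic in $m$.

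\section{Notation \& Preliminaries}\label{sec:prelim}

We fix a finite domain $\X$, a distribution $\D_\X$ on it, and a class $\C$ of functions $\X\to[-1,1]$ that is closed under negation. Our algorithms do not need $\C$ to contain the constant function $\one$. The classes in our lower bounds do contain it.

We write $z=2y-1$ for the signed label and $v=2p-1$ for the signed predictor, and we often omit the argument $x$. We set $\sign(0)=1$ and $a_+=\max(a,0)$. For a random variable $r$ that is jointly distributed with $x$, let
\[
\cn{r}=\sup_{c\in\C}|\E[c(x)\,r]|.
\]
This is a seminorm, it satisfies $\cn{r}\le\E|r|$, and $\MA(p)=\frac12\cn{z-v}$.

\paragraph{Calibration.}
Conditioning on $v$ gives the dual form
\begin{equation}\label{eq:ece}
2\,\ECE(p)=\max_{\psi:[-1,1]\to[-1,1]}\E[\psi(v)(z-v)].
\end{equation}
In particular $|\E[y-p]|\le\ECE(p)$. If $p'$ is a function of $p$, then every test of $p'$ is a test of $p$, so
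\begin{equation}\label{eq:post}
\ECE(p')\le\ECE(p)+\E|p'-p|.
\end{equation}

\paragraph{Learners.}
Both kinds of learner must handle every distribution $\D$ with marginal $\D_\X$.

\begin{definition}[Multiaccuracy learner]
A \emph{$(\C,\tau)$-multiaccuracy learner with sample size $m$} is a possibly randomized algorithm $A$ that maps each list $S\in(\X\times\{0,1\})^m$ to a predictor $A_S$, such that $\E[\MA(A_S)]\le\tau$ for every $\D$. The expectation is over $S\sim\D^m$ and the coins of $A$.
\end{definition}

An algorithm that has error at most $\tau$ with probability $1-\rho_0$ is a $(\C,\tau+\rho_0)$-multiaccuracy learner. So a failure probability of order $\eps$ suffices for Theorem~\ref{thm:main}, however many calls are made.

\begin{definition}[Weak agnostic learner, as in \cite{CGKR25}]
An \emph{$(\alpha,\beta)$-weak agnostic learner} for $\C$ takes examples from $\D$ and outputs $h:\X\to[-1,1]$. If some $c\in\C$ has $\cor(y,c)\ge\alpha$, then $\cor(y,h)\ge\beta$ must hold with probability at least $0.99$.
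\end{definition}

A reduction is \emph{efficient} if training and prediction take time polynomial in its stated number of examples and calls, and in the worst-case time to run the given learner and evaluate its output.

\section{From Multiaccuracy Learners to Agnostic Learners}\label{sec:main}

We first build a weak learner, then boost it, and finally read off the guarantees of Theorem~\ref{thm:main}.

\subsection{A Weak Learner at Threshold $2\tau$}

Draw a uniform index $i\in[m]$, a point $x_0\sim\D_\X$, examples $(x_j,y_j)\sim\D$ for $j\in[m]\setminus\{i\}$, and coins for $A$, all independently. For $x\in\X$ and $b\in\{0,1\}$, let
\[
S(x,b)=\bigl((x_1,y_1),\dots,(x_{i-1},y_{i-1}),\ (x,b),\ (x_{i+1},1-y_{i+1}),\dots,(x_m,1-y_m)\bigr).
\]
These random choices determine the hypothesis
\begin{equation}\label{eq:h}
h(x)=A_{S(x,1)}(x_0)-A_{S(x,0)}(x_0)\in[-1,1].
\end{equation}

\begin{lemma}\label{lem:hybrid}
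If $A$ is a $(\C,\tau)$-multiaccuracy learner, then $\E_h|\cor(y,h)|\ge(\opt(\C)-2\tau)/m$.
\end{lemma}

\begin{proof}
Let $\D^-$ be the distribution of $(x,1-y)$, which also has marginal $\D_\X$. For $0\le i\le m$, let $\bar p_i$ be the pointwise expectation of $A_S$ when the first $i$ entries of $S$ are drawn from $\D$ and the others from $\D^-$, independently.

For a fresh example $(x,y)\sim\D$, checking both values of $y$ gives
\[
(2y-1)h(x)=A_{S(x,y)}(x_0)-A_{S(x,1-y)}(x_0).
\]
Given $i$ and $x_0$, the two terms on the right have expectations $\bar p_i(x_0)$ and $\bar p_{i-1}(x_0)$. Averaging over $i$, the sum telescopes:
\[
\E_h[\cor(y,h)\mid x_0]=\frac{\bar p_m(x_0)-\bar p_0(x_0)}{m}.
\]
Fix $c\in\C$. The guarantee of $A$ on $\D$ and on $\D^-$ gives
\[
\E[c\,\bar p_m]\ge\E[c\,y]-\tau,
\qquad
\E[c\,\bar p_0]\le\E[c\,(1-y)]+\tau.
\]
Since $|c(x_0)|\le1$, we conclude that
\[
\E_h|\cor(y,h)|\ge\E_h[c(x_0)\,\cor(y,h)]=\frac{\E[c\,(\bar p_m-\bar p_0)]}{m}\ge\frac{\cor(y,c)-2\tau}{m}.
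\]
Taking the supremum over $c$ proves the lemma.
\end{proof}

\begin{theorem}\label{thm:weak}
For every $\eps\in(0,1)$, a $(\C,\tau)$-multiaccuracy learner $A$ with sample size $m$ gives a $(2\tau+\eps,\ \eps/(4m))$-weak agnostic learner for $\C$. It uses $\poly(m,1/\eps)$ examples and calls to $A$, and its hypothesis is evaluated with two calls to $A$.
\end{theorem}

\begin{proof}
Suppose that $\opt(\C)\ge2\tau+\eps$. By Lemma~\ref{lem:hybrid}, the variable $|\cor(y,h)|\in[0,1]$ has mean at least $\eps/m$. It is therefore at least $\eps/(2m)$ with probability at least $\eps/(2m)$.

Draw $\lceil12m/\eps\rceil$ independent hypotheses of the form \eqref{eq:h}, and add their negations. Except with probability $e^{-6}<0.005$, one of them has correlation at least $\eps/(2m)$. By Hoeffding's inequality, $\poly(m,1/\eps)$ fresh examples estimate all their correlations to within $\eps/(8m)$, except with probability $0.005$. The hypothesis with the largest estimate then has correlation at least $\eps/(4m)$.
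\end{proof}

\subsection{Boosting to Calibration and Weighted Multiaccuracy}

For a predictor $p$ and a parameter $\lambda\in[0,2]$, define the \emph{rescaled residual}
\[
r_\lambda=\frac{z-v}{\max(\lambda,\,1+|v|)}\in[-1,1].
\]
Note that $r_0=(y-p)/\max(p,1-p)$. The next lemma is the calibrated multiaccuracy algorithm of \cite{GHK23}, run with weights as in \cite{CGKR25} and with the relabeling technique of \cite{KK09,Fel10}. We give a proof because we need it to preserve the threshold $\alpha$ exactly.

\begin{lemma}\label{lem:boost}
Let $\Lambda\subset[0,2]$ have at most two elements, and let $\eta,\rho\in(0,1)$. Given an $(\alpha,\beta)$-weak agnostic learner for $\C$, we can efficiently find, with probability at least $1-\rho$, a predictor $p$ with
\[
\ECE(p)\le\eta
\qquad\text{and}\qquad
\cn{r_\lambda}\le\alpha\ \text{ for all }\lambda\in\Lambda .
\]
This takes $\poly(1/\beta,1/\eta,\log(1/\rho))$ calls to the weak learner and additional examples. Evaluating $p$ requires evaluating at most $16/\beta^2$ weak hypotheses.
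\end{lemma}

\begin{proof}
We maintain a function $u:\X\to[-1,1]$, initially $0$. Let $v$ be $u$ rounded to a grid $G\subset[-1,1]$ of size $O(1/\min(\beta,\eta))$, chosen so that $|u-v|\le\min(\beta,\eta)/4$. Let $p=(1+v)/2$.

For $\gamma\in\{\beta,\eta\}$, call $d:\X\to[-1,1]$ a \emph{$\gamma$-direction} if $\E[d\,(z-v)]\ge\gamma/2$. Such a $d$ has $\E[d\,(z-u)]\ge\gamma/4$. Replacing $u$ by $u+\gamma d/4$, clipped to $[-1,1]$, then lowers $\E[(z-u)^2]$ by at least $2(\gamma/4)^2-(\gamma/4)^2=\gamma^2/16$. This potential starts at $1$, so there are at most $16/\gamma^2$ such updates.

In each round we search for a direction in two ways, using fresh examples. We update $u$ if we find one, and otherwise we stop.
\begin{enumerate}
\item For each $\lambda\in\Lambda$, relabel every example by a random bit with mean $(1+r_\lambda)/2$. The marginal is unchanged, and any $h$ has correlation $\E[h\,r_\lambda]$ with the new labels. Run the weak learner several times, and estimate $\E[h\,r_\lambda]$ to within $\beta/4$ for each output $h$. If an estimate is at least $3\beta/4$, then $h/\max(\lambda,1+|v|)$ is a $\beta$-direction. If $\cn{r_\lambda}>\alpha$, then every successful run gives such an estimate.
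\item Compute estimates $\hat e_j$ of $e_j=\E[\one[v=j](z-v)]$ for $j\in G$, with $\sum_j|\hat e_j-e_j|\le\eta/2$. If $\sum_j|\hat e_j|\ge\eta$, then $x\mapsto\sign(\hat e_{v(x)})$ is an $\eta$-direction. Otherwise $2\,\ECE(p)=\sum_j|e_j|\le3\eta/2$.
\end{enumerate}
There are at most $R=16/\beta^2+16/\eta^2+1$ rounds. With $O(\log(R/\rho))$ runs of the weak learner per round and polynomially many examples per estimate, each round behaves as described except with probability $\rho/R$. When we stop, both conclusions hold. To evaluate $p$ at a point, we replay the updates at that point.
\end{proof}

\subsection{Strong Agnostic Learning and Hardcore Measures}

Let $\mu=|r_0|\in[0,1]$, so that $r_0=\mu z$. When $y$ is a function of $x$, this is the measure $\mu_{\mathsf{Max}}$ of \cite{CGKR25}. The first claim below is a short form of their density analysis.

\begin{lemma}\label{lem:strong}
Suppose that $\ECE(p)\le\eta$ and $\cn{r_0}\le\alpha$, and let $s=\sign(v)$. Then
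\[
\E[\mu]\ge1-\cor(y,s)-2\eta
\qquad\text{and}\qquad
\cor(y,s)\ge\opt(\C)-\alpha-2\eta.
\]
\end{lemma}

\begin{proof}
Using $|z-v|=1-zv$ and $s|v|=v$, we have the identity
\[
\mu=\frac{1-zv}{1+|v|}=1-zs+\frac{s}{1+|v|}\,(z-v).
\]
By Equation~\eqref{eq:ece}, the last term has expectation at least $-2\eta$. This gives the first claim. For the second, every $c\in\C$ satisfies
\[
\cor(y,c)=\E[c\,\mu z]+\E[c\,(1-\mu)z]\le\alpha+1-\E[\mu]\le\alpha+\cor(y,s)+2\eta.\qedhere
\]
\end{proof}

To bound the unweighted multiaccuracy error, define $b_\lambda=\bigl(1-\lambda/(1+|v|)\bigr)_+$. This is a function of $v$ with values in $[0,1]$, and
\begin{equation}\label{eq:split}
z-v=\lambda r_\lambda+b_\lambda\cdot(z-v).
\end{equation}

\begin{lemma}\label{lem:calma}
If $\ECE(p)\le\eta$ and $\cn{r_\lambda}\le\alpha$, then
\[
\MA(p)\le\frac{\lambda\alpha}{2}+\frac{(2-\lambda)^2}{8}+\eta.
\]
\end{lemma}

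\begin{proof}
By Equation~\eqref{eq:split}, $\cn{z-v}\le\lambda\alpha+\E[b_\lambda|z-v|]$. Since $|z-v|=(1-v^2)-v(z-v)$, Equation~\eqref{eq:ece} gives $\E[b_\lambda|z-v|]\le\E[b_\lambda\cdot(1-v^2)]+2\eta$. By the AM--GM inequality,
\[
b_\lambda\cdot(1-v^2)=(1-|v|)\,(1+|v|-\lambda)_+\le\frac{(2-\lambda)^2}{4}.
\]
Adding these bounds and dividing by $2$ proves the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Theorem~\ref{thm:weak} gives an $(\alpha,\beta)$-weak learner with $\alpha=2\tau+\eps/2$ and $\beta=\eps/(8m)$. Apply Lemma~\ref{lem:boost} with $\eta=\eps/4$ and $\Lambda=\{0,\,2-4\tau\}$. Calibration and weighted multiaccuracy follow at once. Lemma~\ref{lem:strong} bounds the loss by $\alpha+2\eta=2\tau+\eps$. Lemma~\ref{lem:calma} with $\lambda=2-4\tau$ gives
\[
\MA(p)\le(1-2\tau)(2\tau+\eps/2)+2\tau^2+\eps/4\le2\tau(1-\tau)+\eps.
\]
Evaluating $p$ takes at most $2\cdot16/\beta^2=O(m^2/\eps^2)$ calls to $A$.
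\end{proof}

\begin{corollary}[Hardcore measures]\label{cor:hardcore}
Let the functions in $\C$ be $\{\pm1\}$-valued, let $y=g(x)$ for a Boolean function $g$, and let $p$ be as in Theorem~\ref{thm:main}. Suppose that $\one[p\ge1/2]$ differs from $g$ with probability at least $\delta>\eps$. Then $\mu=|g-p|/\max(p,1-p)$ has density $\E[\mu]\ge2(\delta-\eps)$. Moreover, if $\bar\mu$ denotes $\D_\X$ reweighted by $\mu$, then every $c\in\C$ satisfies
\[
\Pr_{x\sim\bar\mu}[c(x)=2g(x)-1]\le\frac12+\frac{2\tau+\eps}{4(\delta-\eps)}.
\]
\end{corollary}

\begin{proof}
We have $1-\cor(y,s)=2\Pr[s\ne z]\ge2\delta$, so the density bound follows from Lemma~\ref{lem:strong}. The displayed probability equals $\frac12+\E[c\,r_0]/(2\E[\mu])$, and $\E[c\,r_0]\le2\tau+\eps$.
\end{proof}

The hypothesis of the corollary holds whenever $g$ is $\delta$-hard for circuits large enough to compute and threshold $p$. For comparison, the measure $|g-p|$ of \cite{TTV09}, built from a $\tau$-multiaccurate predictor, is guaranteed density $\delta$ and advantage at most $\tau/(2\delta)$.

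\section{Restricted Weak Learning and the Price of Calibration}\label{sec:tradeoff}

In this section we show that the function $T(\alpha,\kappa)$ in Equation~\eqref{eq:T} is the exact threshold for multiaccuracy. Taking $\kappa=1$ removes the calibration constraint.

\subsection{Achieving the Tradeoff}

The next lemma makes a calibrated predictor deliberately overconfident.

\begin{lemma}\label{lem:push}
Let $\theta\in[0,1]$ and $\lambda=2(1-\theta)^2$. Suppose that $\ECE(p)\le\eta$ and $\cn{r_\lambda}\le\alpha$. Let $s=\sign(v)$, $v'=(1-b_\lambda)v+b_\lambda s$ and $p'=(1+v')/2$. Then $p'$ is a predictor, $|p'-p|\le\theta^2$ everywhere, and
\[
\MA(p')\le\alpha(1-\theta)^2+\theta^2+\eta.
\]
\end{lemma}

\begin{proof}
The value $v'$ is a convex combination of $v$ and $s$, so it lies in $[-1,1]$. With $t=1+|v|$, the AM--GM inequality gives
\[
|v'-v|=b_\lambda\cdot(1-|v|)=\Bigl(2+\lambda-t-\frac{2\lambda}{t}\Bigr)_+\le\bigl(\sqrt2-\sqrt\lambda\bigr)^2=2\theta^2 .
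\]
Hence $|p'-p|\le\theta^2$. By Equation~\eqref{eq:split}, $z-v'=\lambda r_\lambda+b_\lambda\cdot(z-s)$. Since $|z-s|=(1-|v|)-s(z-v)$, Equation~\eqref{eq:ece} gives
\[
\E[b_\lambda|z-s|]\le\E[b_\lambda\cdot(1-|v|)]+2\eta\le2\theta^2+2\eta.
\]
Therefore $\cn{z-v'}\le\lambda\alpha+2\theta^2+2\eta$, and we divide by $2$.
\end{proof}

\begin{theorem}\label{thm:upper}
Let $\alpha\in(0,1]$, $\kappa\in[0,1]$ and $\eps,\rho\in(0,1)$. Given an $(\alpha,\beta)$-weak agnostic learner for $\C$, we can efficiently find, with probability at least $1-\rho$, a predictor with calibration error at most $\kappa+\eps$ and multiaccuracy error at most $T(\alpha,\kappa)+\eps$. This takes $\poly(1/\beta,1/\eps,\log(1/\rho))$ calls and additional examples.
\end{theorem}

\begin{proof}
Suppose first that $\sqrt\kappa\ge\alpha/2$, and let $\theta=\min(\sqrt\kappa,\ \alpha/(1+\alpha))$. Run Lemma~\ref{lem:boost} with $\eta=\eps$ and $\Lambda=\{2(1-\theta)^2\}$, and output the predictor $p'$ of Lemma~\ref{lem:push}. By Equation~\eqref{eq:post}, $\ECE(p')\le\theta^2+\eps\le\kappa+\eps$. For either value of $\theta$ we have $\alpha(1-\theta)^2+\theta^2=T(\alpha,\kappa)$.

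Now suppose that $\sqrt\kappa<\alpha/2$, and let $\theta=\alpha/2$. Run Lemma~\ref{lem:boost} with $\eta=\eps$ and $\Lambda=\{2(1-\alpha),\ 2(1-\theta)^2\}$. Lemma~\ref{lem:calma} for the first value and Lemma~\ref{lem:push} for the second give
\[
\MA(p)\le\alpha-\frac{\alpha^2}{2}+\eps,
\qquad
\MA(p')\le\alpha-\frac{\alpha^2}{2}-(1-\alpha)\theta^2+\eps.
\]
Output the convex combination $p+(\kappa/\theta^2)(p'-p)$. Since $\MA$ is convex, its multiaccuracy error is at most $T(\alpha,\kappa)+\eps$. It is a function of $p$ that is everywhere within $\kappa$ of $p$, so Equation~\eqref{eq:post} bounds its calibration error by $\kappa+\eps$.
\end{proof}

\subsection{Matching Lower Bounds}

Fix dyadic rationals $\delta\in(0,1/2]$ and $\sigma\in[0,1]$, and let $a=(1+\sigma)\delta$. Let $M$ be a power of two for which $\delta M$ and $(1+\sigma)M/2$ are integers. The domain is $\X_n=\{0,1\}^n\times\mathbb{Z}_M\times\mathbb{Z}_M$, with the uniform marginal.

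If one-way functions exist, then there is a pseudorandom family $\phi_K:\{0,1\}^n\to\mathbb{Z}_M$ with keys $K\in\{0,1\}^n$ \cite{GGM86,HILL99}. This means that $\phi_K$ is computable in polynomial time given $K$, and that for a random key no polynomial-time oracle algorithm distinguishes it from a random function with non-negligible advantage. Define the hidden set
\[
B_K=\{(w,i,j):\ (i+\phi_K(w))\bmod M<\delta M\},
\]
which has probability exactly $\delta$. For $\ell\in\mathbb{Z}_M$, let $g_\ell(w,i,j)$ be $1$ if $(j+\ell)\bmod M<(1+\sigma)M/2$, and $-1$ otherwise. Let $c_{K,\ell}$ equal $-1$ on $B_K$ and $g_\ell$ elsewhere. The class $\C_{\delta,\sigma}$ consists of $\one$, all $g_\ell$, all $c_{K,\ell}$, and their negations. Its members are $\{\pm1\}$-valued and have polynomial-size circuits. Since membership in $B_K$ does not depend on $j$,
\begin{equation}\label{eq:class}
\E|c_{K,\ell}-g_\ell|=a,
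\qquad
\frac1M\sum_\ell c_{K,\ell}=\sigma-(1+\sigma)\one_{B_K}.
\end{equation}

\begin{lemma}\label{lem:hide}
Let $\xi\ge1/\poly(n)$ and let $K$ be a random key. Suppose that a polynomial-time algorithm with oracle access to $\phi_K$ outputs a circuit $h:\X_n\to[-1,1]$. Then $|\E[(\one_{B_K}-\delta)h]|\le\xi$, except with negligible probability.
\end{lemma}

\begin{proof}
First replace $\phi_K$ by a random function, with hidden set $B$. Condition on the algorithm's coins and on the answers to its queries, which fixes $h$. The quantity $\E[(\one_B-\delta)h]$ is an average of $2^n$ terms in $[-1,1]$, one for each $w$. The terms with $w$ not queried are independent and have mean zero, and only $\poly(n)$ terms remain. By Hoeffding's inequality, the average is at most $\xi/3$ in absolute value, except with negligible probability.

For any oracle, $O(n/\xi^2)$ further queries estimate this quantity to within $\xi/3$, except with negligible probability. If the lemma were false, testing whether the estimate exceeds $2\xi/3$ in absolute value would distinguish $\phi_K$ from a random function.
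\end{proof}

In the distributions below, the law of the label depends only on membership in $B_K$. Examples and membership queries can thus be simulated with oracle access to $\phi_K$, and Lemma~\ref{lem:hide} applies to any polynomial-time learner.

\begin{lemma}\label{lem:floor}
Let $y=1-\one_{B_K}(x)$. If $|\E[(\one_{B_K}-\delta)p]|\le\xi$ and $\ECE(p)\le\kappa$, then for the class $\C_{\delta,\sigma}$,
\[
\MA(p)\ge a(1-\delta)-|\sigma-a|\,\kappa-2\xi.
\]
\end{lemma}

\begin{proof}
Let $\bar c=\sigma-(1+\sigma)\one_{B_K}$. By Equation~\eqref{eq:class}, it is an average of members of the class, so $\MA(p)\ge\E[\bar c\,(y-p)]$. We have $\E[\bar c\,y]=\sigma(1-\delta)$. Calibration gives $|\E[p]-(1-\delta)|\le\kappa$, and hence
\[
\E[\bar c\,p]\le(\sigma-a)\E[p]+2\xi\le(\sigma-a)(1-\delta)+|\sigma-a|\,\kappa+2\xi.
\]
Subtracting proves the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
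Assume that one-way functions exist. Let $\alpha\in(0,1]$, $\kappa\in[0,1]$ and $\tau<T(\alpha,\kappa)$. There is a class of $\{\pm1\}$-valued polynomial-size circuits such that, under the uniform marginal:
\begin{itemize}
\item The class has a polynomial-time $(\alpha,\beta)$-weak agnostic learner for a constant $\beta>0$.
\item No polynomial-time algorithm, even with membership queries, outputs $p$ with $\ECE(p)\le\kappa$ and $\MA(p)\le\tau$ with non-negligible probability for every $\D$.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\delta^*$ be the point of $[\alpha/2,\ \alpha/(1+\alpha)]$ nearest to $\sqrt\kappa$, and let $\sigma^*=\alpha/\delta^*-1\in[\alpha,1]$. Then $(1+\sigma^*)\delta^*=\alpha$. Substituting in each of the three cases of Equation~\eqref{eq:T} gives
\[
\alpha(1-\delta^*)-(\sigma^*-\alpha)\kappa=T(\alpha,\kappa).
\]
By continuity, we can choose dyadic $\delta<\delta^*$ and $\sigma\le\sigma^*$ with $a(1-\delta)-|\sigma-a|\kappa>\tau$. Note that $a<\alpha$. We take the class $\C_{\delta,\sigma}$.

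Suppose that some member of the class has correlation at least $\alpha$. By Equation~\eqref{eq:class}, one of the constantly many functions $\pm\one,\pm g_\ell$ has correlation at least $\alpha-a$. Estimating their correlations gives an $(\alpha,(\alpha-a)/2)$-weak learner. The second claim follows from Lemmas~\ref{lem:hide} and~\ref{lem:floor}, with a random key and a small enough constant $\xi$.
\end{proof}

The case $\sigma=1$ shows that the main theorem is tight.

\begin{theorem}\label{thm:tight}
Assume that one-way functions exist, and let $0<\eps<\tau\le1/2$. There is a class $\C$ of $\{\pm1\}$-valued polynomial-size circuits that has a polynomial-time $(\C,\tau)$-multiaccuracy learner under the uniform marginal, and for which no polynomial-time algorithm achieves either of the following with non-negligible probability for every $\D$:
\begin{itemize}
\item a hypothesis $h$ with $\cor(y,h)\ge\opt(\C)-2\tau+\eps$;
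\item a predictor $p$ with $\ECE(p)\le\eps/2$ and $\MA(p)\le2\tau(1-\tau)-\eps$.
\end{itemize}
\end{theorem}

\begin{proof}
Take $\sigma=1$ and a dyadic $\delta\in(\tau-\eps/8,\ \tau)$. The class consists of $\pm\one$ and the functions $\pm c_K$, where $c_K=1-2\cdot\one_{B_K}$.

\emph{The learner.} Let $\nu=\E[y]$, and let $p$ be the constant $(\nu-\delta)/(1-2\delta)$ clipped to $[0,1]$. If $\nu<\delta$, then $p=0$ and $\MA(p)\le\E|y-p|<\delta$. The case $\nu>1-\delta$ is symmetric. In the remaining case, for every key $K$,
\[
|\E[y-p]|=\frac{\delta\,|1-2\nu|}{1-2\delta}\le\delta,
\qquad
\E[c_K\,(y-p)]=\delta-2\,\E[\one_{B_K}\,y]\in[-\delta,\delta].
\]
So $\MA(p)\le\delta$ always. Since $\delta<\tau$ and $p$ is a Lipschitz function of $\nu$, estimating $\nu$ from a large enough constant number of examples gives expected error at most $\tau$.

\emph{Hardness.} Let $K$ be a random key and let $\xi=\eps/8$. For the first task, take labels with $\E[z\mid x]=(\delta-\one_{B_K}(x))/(1-\delta)$. Then $\cor(y,c_K)=2\delta$. By Lemma~\ref{lem:hide}, $\cor(y,h)\le2\xi$ except with negligible probability. The loss is then at least $2\delta-2\xi>2\tau-\eps$.

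For the second task, take $y=1-\one_{B_K}(x)$. Lemmas~\ref{lem:hide} and~\ref{lem:floor}, with $a=2\delta$ and $\kappa=\eps/2$, give
\[
\MA(p)\ge2\delta(1-\delta)-\eps/2-2\xi>2\tau(1-\tau)-\eps.\qedhere
\]
\end{proof}

\section{Black-Box Reductions and the Square Root Barrier}\label{sec:barrier}

A \emph{black-box reduction} knows $\D_\X$, $\tau$ and $m$, and is given no description of $\C$. In its training phase it draws at most $n$ examples and makes at most $n$ calls to $A$, on lists of its choice. Each call reveals the entire predictor. Given a test point $x$, it makes at most $k$ further calls and outputs $h(x)\in[-1,1]$. We place no limit on its computation.

Theorem~\ref{thm:main} is such a reduction, with $k=O(m^2/\eps^2)$. A reduction that combines predictors obtained during training, such as that of \cite{CGK26}, has $k=0$. That paper shows that several of its rates are tight for its own algorithm. The following bound applies to every black-box reduction, and it needs no cryptographic assumption.

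\begin{theorem}\label{thm:barrier}
Let $\tau=1/M^2$ for an integer $M\ge2$, and let $m\ge256/\tau^2$ and $N\ge8m^2/\tau$. Let $\D_\X$ be uniform on $2MN$ points. For every black-box reduction there are a class $\C=\{\pm\one,\pm c\}$, a deterministic $(\C,\tau)$-multiaccuracy learner with sample size $m$, and a distribution $\D$ with $\opt(\C)=\sqrt\tau$, such that
\[
\E[\cor(y,h)]\le\frac{4\pi\sqrt k}{m\sqrt\tau}+\frac{n(m+1)}{N}.
\]
\end{theorem}

The last term vanishes as $N\to\infty$ if $n=o(N/m)$. Thus a reduction with $k=0$ has expected loss at least $\sqrt\tau-o(1)$, and expected loss at most $\sqrt\tau/2$ requires $k=\Omega(\tau^2m^2)$. In particular, the quadratic dependence on $m$ in the prediction cost of Theorem~\ref{thm:main} is optimal.

We begin with the construction. Let $\gamma=1/M=\sqrt\tau$, and let $\Gamma=\{-1+\gamma,\,-1+3\gamma,\,\dots,\,1-\gamma\}$, which has $M$ points. The domain is $[N]\times\{\pm1\}\times\Gamma$. For $\phi:[N]\to\{\pm1\}$, define
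\[
c(w,b,t)=t+\gamma\,b\,\phi(w)\in[-1,1].
\]
The sign $b\,\phi(w)$ is uniform and independent of $t$. Hence $\E[c\,q(t)]=\E[t\,q(t)]$ for every function $q$ on $\Gamma$.

\begin{lemma}\label{lem:imitate}
For every $\phi$ and every $\D$ with the uniform marginal, there is $q:\Gamma\to[-1,1]$ with $\E[q(t)]=\E[z]$ and $|\E[t\,q(t)]-\E[c\,z]|\le\tau$.
\end{lemma}

\begin{proof}
Let $\nu=\E[z]$. As $q$ ranges over the functions $\Gamma\to[-1,1]$ with mean $\nu$, the values $\E[t\,q(t)]$ form a closed interval $I$. One such function has the form $q(t)=\sign(t-\theta)$ for $t\ne\theta$, for some $\theta\in\Gamma$ and a suitable value $q(\theta)$. Hence $\max I\ge\E|t-\theta|+\theta\nu$. On the other hand,
\[
\E[c\,z]=\E[(c-\theta)z]+\theta\nu\le\E|c-\theta|+\theta\nu=\E\max(|t-\theta|,\gamma)+\theta\nu .
\]
The maximum differs from $|t-\theta|$ only at $t=\theta$, which has probability $\gamma$. So $\E[c\,z]\le\max I+\gamma^2$. The same argument for $-z$ gives $\E[c\,z]\ge\min I-\gamma^2$.
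\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
\emph{The learner.} Let $L=\tau/4$, and assign a number $\zeta_S\in[-L,L]$ to every list $S$. If two entries of $S$ share their first coordinate, the learner outputs the constant $1/2$. Otherwise it computes
\[
\hat\nu=\frac1m\sum_{i=1}^m z_i,
\qquad
\hat\chi=\frac1m\sum_{i=1}^m z_i\,c(x_i)+\zeta_S .
\]
It finds the function $q:\Gamma\to[-1,1]$ that minimizes $\max(|\E[q(t)]-\hat\nu|,\ |\E[t\,q(t)]-\hat\chi|)$, breaking ties by least Euclidean norm, and outputs $(1+q(t))/2$.

Fix any $\D$ with the uniform marginal, and let $\Delta=\max(|\hat\nu-\E[z]|,\ |\hat\chi-\E[c\,z]|)$. By Lemma~\ref{lem:imitate}, the minimum is at most $\tau+\Delta$. So $\cn{z-q}\le\tau+2\Delta$, and the multiaccuracy error is at most $\tau/2+\Delta$. We have $\E[\Delta]\le2/\sqrt m+L$, and a first coordinate repeats with probability at most $m^2/N$. The expected error is therefore at most
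\[
\frac\tau2+\frac{2}{\sqrt m}+\frac\tau4+\frac{m^2}{N}\le\tau .
\]
This holds for every choice of $\phi$ and of the numbers $\zeta_S$.

\emph{The random instance.} Choose $\phi$ uniformly, and let $\D$ have labels $z=b\,\phi(w)$. Then $\opt(\C)=\gamma$. Choose the $\zeta_S$ independently with density $f^2$, where $f(u)=L^{-1/2}\cos(\pi u/(2L))$ on $[-L,L]$ and $f=0$ elsewhere.

The Hellinger affinity of two densities $P,Q$ is $\int\sqrt{PQ}$. For $f^2$ and its shift by $d=2\gamma/m$, it equals
\[
1-\tfrac12\lVert f-f(\cdot-d)\rVert_2^2\ \ge\ 1-\tfrac12d^2\lVert f'\rVert_2^2\ =\ 1-\frac{\pi^2d^2}{8L^2}\ =\ 1-\omega,
\qquad\text{where }\omega=\frac{8\pi^2}{m^2\tau}<1.
\]

\emph{The prediction.} Let $x=(w,b,t)$ be a fresh test point. Say that $w$ is \emph{touched} if it is the first coordinate of a training example or of an entry in a list submitted during training. This has probability at most $n(m+1)/N$.

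Condition on $x$, the reduction's coins, the unlabeled training points, all $\phi(w')$ with $w'\ne w$, and all $\zeta_S$ for lists $S$ in which $w$ does not occur. These determine whether $w$ is touched. Suppose that it is not. Then they determine the whole training phase, while $\phi(w)$ and the remaining $\zeta_S$ keep their original independent distributions.

We may assume that each call at prediction time on a list without repeated first coordinates reveals $\hat\chi$, since $S$ and $\hat\chi$ determine the predictor. The answer to a call is already determined if its list omits $w$, repeats a first coordinate, or was submitted before. In every other call, $\hat\chi$ is fresh noise plus a number that changes by $d$ when $\phi(w)$ is flipped.

So, given any history, the laws of the next answer under $\phi(w)=1$ and $\phi(w)=-1$ have affinity at least $1-\omega$. Integrating out the answers from last to first, the two laws of the full transcript have affinity at least $(1-\omega)^k\ge1-k\omega$. Distributions with affinity $H$ have total variation distance at most $\sqrt{2(1-H)}$, which here is at most $\sqrt{2k\omega}$. Since $z$ is a uniform sign and $|h|\le1$, under our conditioning
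\[
\E[z\,h(x)]=\tfrac12\bigl(\E[h(x)\mid z=1]-\E[h(x)\mid z=-1]\bigr)\le\sqrt{2k\omega}=\frac{4\pi\sqrt k}{m\sqrt\tau}.
\]
Adding the probability that $w$ is touched proves the bound on average over $\phi$ and the $\zeta_S$. Some fixed choice of them therefore satisfies it.
\end{proof}

\section{Conclusion and Future Work}

A multiaccuracy learner with error $\tau$ gives agnostic learning with loss $2\tau+\eps$. A weak agnostic learner with threshold $\alpha$ gives multiaccuracy error $\alpha/(1+\alpha)+\eps$. Both bounds are optimal for polynomial-time algorithms if one-way functions exist. Several questions remain.

Our reduction uses $\poly(m,1/\eps)$ examples. Theorem~\ref{thm:barrier} bounds only the number of calls, so $m\cdot\poly(1/\eps)$ examples might suffice for the same loss.

Lemma~\ref{lem:hybrid} needs a learner that works from random examples. We do not know whether loss $O(\tau)$ is possible when the multiaccuracy learner uses membership queries.

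Finally, we have found the exact price of global calibration. The corresponding question for multicalibration, with overhead polynomial in $1/\eps$, is left open.

\end{document}
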